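# *Research Note*

Claude

*Autonomous unpublished manuscript*

## Finding a Path is Easy When There is One to Find

**Abstract**

Finding the maximum likelihood path graphical model is NP-hard. I show that the hardness disappears when the data come from a path and suffice to identify it. Take any Markov chain on a fixed finite alphabet, with unknown order and arbitrary transition tables. The Held–Karp linear program returns the optimal path, which is also the true path, from at most a constant times the number of cases that any method needs to identify the order with high probability. With fewer cases, it misses at most a constant times as many adjacencies as are statistically undetermined. A second polynomial-time procedure attains the information bound with the exact leading constant, for every chain.

## 1. Introduction

The optimal tree graphical model for a data set is a maximum weight spanning tree (Chow & Liu, 1968). Meek (2001) proved that the problem becomes NP-hard when the tree must be a path. He closed by recommending the heuristics of Held & Karp (1970, 1971), which bound the score of every path by that of a tree. In this note I determine, up to a constant factor, how much data makes the Held–Karp bound exact at the true path.

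One usually asks for a path because the variables are known to lie along one, as loci do on a chromosome. The practical question is whether this knowledge can be fully used in polynomial time. Ignoring it can be costly: Section 4 gives an example in which learning a tree takes quadratically more cases than learning a path. Using it appears to require solving an NP-hard problem.

The closest earlier result is due to Bagaria, Ding, Tse, Wu & Xu (2020). They show that a linear program recovers a hidden Hamiltonian cycle at the sharp information threshold, and they extend the result to paths. Their edge weights are independent, with one distribution on the cycle and another off it. Weights computed from a Markov chain have neither property, and a false edge can be as good as a true one even with infinite data. Ben-Dor & Chor (1997) bound the sample size for ordering loci in a parametric model. Chepoi & Seston (2011) find an order that approximately fits a noisy similarity matrix, but not the optimal path. For trees, finite-sample guarantees are given by Bresler & Karzand (2020) and by Bhattacharyya, Gayen, Price & Vinodchandran (2021).

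I prove two theorems. Both hold for each chain individually, without assumptions of stationarity, positivity, mixing or minimum edge strength. Theorem 1 shows that the Held–Karp program solves Meek's problem within a constant factor of the information limit. Theorem 2 computes the limit exactly for sequential sampling and attains it in polynomial time. To my knowledge, neither guarantee was previously known for general chains.

## 2. Optimal Paths and Information Bounds

There are $n\ge3$ variables, each with $q\ge2$ possible values. A *path* is an ordering of the variables up to reversal, and its edges join consecutive variables. A *chain* for a path is a distribution that is Markov along it. The data are $N$ independent cases from a chain $P$ for an unknown path $\pi$. For the analysis only, I number the variables so that $\pi=(1,\dots,n)$. The edge $\{a,a+1\}$ is called *link* $a$.

Logarithms are natural, and hats denote empirical quantities. Put $w_{uv}=\hat I(X_u;X_v)$. The maximum likelihood (ML) score of a path is $N$ times the sum of its edge weights, plus a term common to all paths. The minimum description length (MDL) penalty is also common to all paths.

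For a vector $x$ indexed by pairs of variables, let $x[S]$ be its sum over the pairs inside $S$. The *Held–Karp program* maximizes $w(x)=\sum_e w_ex_e$ subject to

$$x\ge0,\qquad x[\{1,\dots,n\}]=n-1,\qquad x[S]\le|S|-1\ \ (S\neq\emptyset),\qquad \sum_u x_{uv}\le2\ \ (\text{all } v).$$

It can be solved in polynomial time (Grötschel, Lovász & Schrijver, 1981). Its integer points are the paths. The first three conditions say that $x$ is a convex combination of spanning trees (Edmonds, 1971). The number of links that $x$ *misses* is

$$m(x)=\sum_{a}(1-x_{a,a+1}).$$

Write $D$ for relative entropy and $H$ for Hellinger distance, with $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. I use these standard facts:

- Total variation distance is at most $H$.
- $1-H^2/2\ge e^{-D/2}$, and hence $H^2\le D$.
- $H$ does not increase under marginalization. It is unchanged when both distributions are extended by the same conditional table.
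- $I(A;B|C)$ is the minimum of $D(P\|Q)$ over all $Q$ under which $A$ and $B$ are independent given $C$.

A procedure that reports statements about the order is *$\delta$-valid* if, for every path $\sigma$ and every chain for $\sigma$, the probability that it reports anything false of $\sigma$ is at most $\delta$. It may abstain, use unlimited time, and be tailored to $P$. Let

$$h_a=\inf\{H^2(P,Q): Q \text{ is a chain for a path without link } a\}.$$

**Lemma 1** *If a $\delta$-valid procedure, given $N_0$ cases from $P$, reports link $a$ with probability at least $1-\delta$, then $N_0h_a\ge q^{-1/2}\log\frac1{4\delta}$.*

*Proof.* Under any $Q$ in the infimum, the report has probability at most $\delta$. Cauchy–Schwarz on this event and its complement gives $(1-H^2(P,Q)/2)^{N_0}\le2\sqrt\delta$. So $z=1-h_a/2$ satisfies

$$\log\tfrac1{4\delta}\le-2N_0\log z\le N_0h_a/z.$$

The product of the laws of $X_{\le a}$ and $X_{>a}$ is one such $Q$, since one can reverse a piece that has at least two variables. It has $D(P\|Q)\le\log q$, so $z\ge q^{-1/2}$. ∎

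I measure conditional dependence by

$$d(A;B|C)=H\big(P(a,b,c),\,P(a|c)P(b,c)\big),$$

which is symmetric in $A$ and $B$. The usual rules of conditional independence hold for it approximately.

**Lemma 2** *If $A$ and $B$ are independent given $C$ under $Q$, then $d(A;B|C)\le4H(P,Q)$. Also, for any $E$,*

$$d(A;B|C)\le d(A;B,E|C)\le d(A;B|C,E)+d(A;E|C),$$

$$d(A;B|C,E)\le2d(A;B,E|C).$$

*Proof.* For any table $R(a|c)$, the distance between $R(a|c)P(b,c)$ and $P(a|c)P(b,c)$ equals the distance between their $(A,C)$ marginals. It is therefore at most $H(P,R(a|c)P(b,c))$. Hence

$$d(A;B|C)\le2H\big(P,R(a|c)P(b,c)\big).$$

For $R=Q(a|c)$, the distance on the right is at most $2H(P,Q)$, which proves the first assertion. Conditioning on $(C,E)$ and taking $R=P(a|c)$ proves the last. The other two follow from marginalization and from the triangle inequality through $P(a|c,e)P(b,c,e)$. ∎

## 3. Tractability of Finding Optimal Paths

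The main result is the following.

**Theorem 1** *There is a constant $C$, depending only on $q$ and polynomial in $q$, with the following property. Let $P$ be any chain for $\pi$, and let $\delta\le1/(3n)$. Suppose that for each link, with at most $U$ exceptions, some $\delta$-valid procedure reports that link from $N_0$ cases with probability at least $1-\delta$. If $N\ge CN_0$, then with probability at least $1-\delta$:*

*(a) Every feasible $x$ with $w(x)\ge w(\pi)$ has $m(x)\le CU$. This includes every optimum of the Held–Karp program and every ML or MDL optimal path.*

*(b) If $U=0$, then $\pi$ is the unique optimum of the Held–Karp program. The optimal path is thus found, and proved optimal, in polynomial time.*

It is not enough to show that $\pi$ beats its nearest competitor in expectation. A competitor can gain from sampling noise on every edge it changes, so its loss must be shown to grow in proportion to $m(x)$. I reduce the theorem to a deterministic statement of this kind.

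Given $\varepsilon>0$, set

$$M=4q^2,\quad L=(2M+1)^2,\quad \lambda^2=384L\varepsilon,\quad \Lambda=4(M+1)\lambda,\quad h=100q^3\Lambda^2 .$$

Thus $h=O(q^{11}\varepsilon)$ and $\sqrt h\ge10\Lambda$. Call link $a$ *firm* if $h_a\ge h$, and *loose* otherwise.

**Proposition** *Suppose that $D(\hat P_T\|P_T)\le\varepsilon$ for every set $T$ of three variables, and that at most $U$ links are loose. Then every feasible $x$ satisfies*

$$w(\pi)-w(x)\ \ge\ \max\{-2\varepsilon\, m(x),\ \ 4\varepsilon\, m(x)-6L\varepsilon U\}.\tag{1}$$

*Proof of Theorem 1 from the Proposition.* Agrawal (2020, Theorem I.3) proves that the empirical distribution of $N$ cases on $k$ outcomes satisfies $\mathbb E\,e^{tD(\hat P\|P)}\le(1-t/N)^{-(k-1)}$ for $0\le t<N$. Take $t=N/2$ and

$$\varepsilon=\tfrac2N\big(q^3\log2+\log(n^3/\delta)\big).\tag{2}$$

By Markov's inequality and a union bound, the hypothesis on triples holds with probability at least $1-\delta$. Since $\delta\le1/(3n)$, we have $\varepsilon\le\frac2N(q^3+12)\log\frac1{4\delta}$. For a suitable $C$, Lemma 1 therefore makes every non-exceptional link firm. If $w(x)\ge w(\pi)$, then (1) gives $m(x)\le\frac32LU$. Finally, $m(x)=0$ forces $x=\pi$. ∎

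To prove the Proposition, define

$$\tau_a(v)=d(X_a;X_{a+1}|X_v).$$

This is small when $X_v$ carries the dependence across link $a$. It vanishes at $v=a$ and $v=a+1$. By convention, $\tau_0=\tau_n=0$ and $h_0=h_n=0$.

**Lemma 3** *For every link $a$ and all variables $u,v$,*

$$d(X_{\le a};X_{>a}|X_v)=\tau_a(v),\tag{3}$$

$$\tau_a(u)\le2\tau_a(v)+\min\{d(X_a;X_v|X_u),\ d(X_{a+1};X_v|X_u)\}.\tag{4}$$

*In particular, $\tau_a(u)\le2\tau_a(v)$ if $a+1\le u\le v$ or $v\le u\le a$. Moreover, whenever $a\ge0$ and $a+2\le b\le n$,*

$$\max\{h_a,h_b\}^{1/2}\le\tau_a(b)+\tau_b(a+1).\tag{5}$$

*Proof.* By Lemma 2, adjoining $E$ to $B$ leaves $d(A;B|C)$ unchanged when $E$ is independent of $A$ given $(B,C)$. Applying this on each side of the link gives (3). Next,

$$\tau_a(u)\le d(X_a;X_{a+1}|X_u,X_v)+d(X_a;X_v|X_u).$$

The first term is at most $2\tau_a(v)$ by Lemma 2 and (3), because $X_u$ belongs to one side of the link. The same argument applies with $a$ and $a+1$ exchanged, which gives (4). The minimum in (4) vanishes in the two stated cases.

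For (5), let

$$Q=P(x_{a+1},\dots,x_b)\,P(x_{\le a}|x_b)\,P(x_{>b}|x_{a+1}).$$

This is a chain for the path obtained by reversing $[a+1,b]$, which contains neither link $a$ nor link $b$. By (3), the distribution $P(x_{\le a}|x_b)P(x_{>a})$ is within $\tau_a(b)$ of $P$ and within $\tau_b(a+1)$ of $Q$. ∎

I will construct, for each link $a$, an interval of variables $K_a\supseteq\{a,a+1\}$, with equality when $a$ is loose. The intervals will have four properties.

(i) If link $b$ is contained in $K_a$, then $K_b\subseteq K_a$.

(ii) If $a$ is firm and $v\notin K_a$, then $\tau_a(v)>\lambda$.

(iii) If $a$ is firm and $v\in K_a$, then $\tau_a(v)\le\Lambda$.

(iv) Each variable lies in $K_a$ for at most $M$ firm links $a$.

I first show that such intervals suffice.

*Proof of the Proposition, given the intervals.* Write $x$ as the expectation of a random spanning tree. Say that an edge $\{i,j\}$ *spans* link $a$ if $i\le a<j$. Any $k$ edges of a tree are acyclic, so together they span at least $k$ links. By Hall's theorem there is a bijection $a\mapsto e_a$ from links to tree edges such that $e_a$ spans $a$. A tree edge that is itself a link is matched to itself.

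Call $a$ *displaced* if $e_a\not\subseteq K_a$, and let $g$ be the expected number of displaced firm links. I claim that

$$w(\pi)-w(x)\ge6L\varepsilon g-2\varepsilon\, m(x),\tag{6}$$

$$m(x)\le L(g+U).\tag{7}$$

Together with $g\ge0$, these give (1).

*Proof of (6).* This step follows the exchange argument used for trees by Bhattacharyya et al. (2021). If $v$ lies between $u$ and $z$, then

$$w_{uv}-w_{uz}=\hat I(X_u;X_v|X_z)-\hat I(X_u;X_z|X_v)\ge\hat I(X_u;X_v|X_z)-\varepsilon,$$

because $X_u$ and $X_z$ are independent given $X_v$ under $P$. Move the two ends of link $a$ outward to those of $e_a$, one at a time and in either order. For each endpoint $v$ of $e_a$, this gives

$$w_{a,a+1}-w_{e_a}\ge\hat I(X_a;X_{a+1}|X_v)-2\varepsilon.$$

By Lemma 2 and the triangle inequality,

$$\tau_a(v)\le4\Big(\sqrt\varepsilon+\hat I(X_a;X_{a+1}|X_v)^{1/2}\Big).$$

If $a$ is firm and displaced, then by (ii) some endpoint has $\tau_a(v)>\lambda\ge8\sqrt\varepsilon$. For that endpoint, $\hat I(X_a;X_{a+1}|X_v)\ge\lambda^2/64=6L\varepsilon$. Sum over the links absent from the tree, whose expected number is $m(x)$. This proves (6).

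*Proof of (7).* For nonempty $S$, let $f(S)=|S|-1-x[S]\ge0$. Two standard uncrossing inequalities hold:

$$f(S\cup T)+f(S\cap T)\le f(S)+f(T)\quad\text{if } S\cap T\ne\emptyset,\tag{8}$$

$$f(S\setminus T)\le f(S)+f(T)\quad\text{if } S\setminus T\neq\emptyset\text{ and } T\setminus S\ne\emptyset.\tag{9}$$

The first is the supermodularity of $x[\cdot]$. For the second, join a new vertex to each $v$ with weight $2-\sum_ux_{uv}\ge0$. The cut around $S$ then has weight $2f(S)+2$. The cuts around $S\setminus T$ and $T\setminus S$ together weigh no more than those around $S$ and $T$, which gives (9).

Let $a$ be firm, with $K_a=[s,t]$. For $a+2\le b\le t$, inequality (5) and property (iii) give $\tau_b(a+1)\ge\sqrt h-\Lambda>\Lambda$. Hence $b\ne n$, and $a+1\notin K_b$ whether $b$ is firm or loose. If $t\ge a+2$, these intervals $K_b$ overlap successively, and their union starts at $a+2$ and contains $t+1$. So (8) and (9) give

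$$f([s,a+1])\le f(K_a)+\sum_{b=a+2}^{t}f(K_b).$$

This is trivially true when $t=a+1$. Symmetrically,

$$f([a,t])\le f(K_a)+\sum_{b=s-1}^{a-2}f(K_b).$$

Apply (8) to $[s,a+1]$ and $[a,t]$ to obtain

$$1-x_{a,a+1}\le2\sum_{\text{links } b\text{ meeting } K_a}f(K_b).$$

By (iv), a link meets $K_a$ for at most $2M$ firm links $a$. Therefore

$$m(x)\le U+4M\sum_bf(K_b).$$

By (i), every undisplaced link inside $K_b$ is matched to a tree edge inside $K_b$. So $f(K_b)$ is at most the expected number of displaced links in $K_b$. Each link is contained in at most $M+1$ of the intervals, so $\sum_bf(K_b)\le(M+1)(g+U)$. This proves (7). ∎

It remains to construct the intervals. The key fact is that a variable with $q$ values can carry the dependence of only boundedly many firm links, however long the chain is and however small its probabilities are.

**Lemma 4** *For each variable $v$, at most $M$ firm links $a$ have $\tau_a(v)\le\Lambda$.*

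*Proof.* By symmetry, it suffices to show that at most $2q^2$ such links have $a<v$. List them in order and keep the first, third, fifth and so on.

For distinct values $y,y'$ of $X_v$ and for $u\le v$, define the overlap

$$O_u=\sum_z\min\{P(X_u=z,X_v=y),\ P(X_u=z,X_v=y')\}.$$

By the Markov property, $O_u$ is nonincreasing in $u$. Let $p=\min\{P(y),P(y')\}$, and call $12\Lambda^2$ and $p/2$ the two *levels* of the pair $\{y,y'\}$. I show that for consecutive kept links $b<a$, some pair has a level with

$$O_{b+1}\ge\text{level}>O_{a+1}.$$

Each level of each pair can be crossed only once. So at most $q(q-1)+1\le q^2$ links are kept, and the lemma follows.

Put $s=b+1<a$. By (5), and then (4) applied to each term,

$$\sqrt h\le\tau_b(a)+\tau_a(s)\le4\Lambda+d(X_a;X_v|X_s).$$

Hence $d(X_a;X_v|X_s)^2\ge h/4$. Let $z$ denote a value of $X_s$, and let $G(z,y,y')$ be the squared Hellinger distance between the laws of $X_a$ given $(z,y)$ and given $(z,y')$. Convexity of $H^2$ gives

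$$h/4\le\sum_{z,y,y'}P(z,y)P(y'|z)\,G(z,y,y').$$

Now $P(z,y)P(y'|z)\le\min\{P(z,y),P(z,y')\}$, so some $z$ and $y\ne y'$ satisfy

$$\min\{P(z,y),P(z,y')\}\,G\ \ge\ h/(4q^3)=25\Lambda^2.\tag{10}$$

Fix these values, named so that $P(y)=p$. Let $\Delta$ be the squared Hellinger distance between the laws of $X_a$ given $y$ and given $y'$. I claim that

$$O_s\ge12\Lambda^2,\qquad p\Delta\ge12\Lambda^2,\qquad O_{a+1}\Delta\le2\Lambda^2.\tag{11}$$

The first inequality follows from (10), since $G\le2$.

For the second, the Markov property shows that $\Delta$ is also the squared distance between the two conditional laws of $(X_s,X_a)$. Keep only the terms with $X_s=z$. Let $\phi,\phi'$ be the square roots of the laws of $X_a$ given $(z,y)$ and $(z,y')$. These are nonnegative unit vectors, so

$$\Delta\ge\big\|\sqrt{P(z|y)}\,\phi-\sqrt{P(z|y')}\,\phi'\big\|^2\ge P(z|y)\big(1-\langle\phi,\phi'\rangle^2\big)\ge P(z|y)\,G/2.$$

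Multiply by $p$ and use (10).

For the third, let $r$ range over the values of $X_{a+1}$ and $y''$ over those of $X_v$. The Markov property gives

$$\Lambda^2\ge\tau_a(v)^2=\sum_{r,y''}P(r,y'')\,H^2\big(P(X_a|r),P(X_a|y'')\big).$$

For each $r$, the two squared distances with $y''\in\{y,y'\}$ sum to at least $\Delta/2$. So the right side is at least $O_{a+1}\Delta/2$, and (11) is proved.

If $\Delta\ge1/4$, then $O_{a+1}\le8\Lambda^2$, and the level $12\Lambda^2$ is crossed. If $\Delta<1/4$, the laws of $X_a$ given $y$ and $y'$ are within total variation $1/2$, so $O_s\ge O_a\ge p/2$. But (11) gives $O_{a+1}\le p/6$, and the level $p/2$ is crossed. ∎

*Construction of the intervals.* For firm $a$, let $Z_a$ be the smallest interval containing all $v$ with $\tau_a(v)\le\lambda$. By Lemma 3, $\tau_a\le2\lambda$ throughout $Z_a$. For loose $a$, let $Z_a=\{a,a+1\}$.

Write $a\to b$ if link $b$ is contained in $Z_a$. The links reachable from $a$, including $a$ itself, are consecutive. Let $K_a$ be their union. Properties (i) and (ii) are immediate.

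Suppose that $a\to b$ and $a\ne b$, so that $a$ is firm. Apply (4) with $v$ the end of link $b$ farther from link $a$, and bound the minimum by (3) for link $b$. For every $u$, this gives

$$\tau_a(u)\le4\lambda+\tau_b(u).$$

Now let $a$ be firm and $u\in K_a$. Take a shortest sequence $a=b_r\to\dots\to b_0$ such that $u$ is an end of link $b_0$. The links $b_1,\dots,b_r$ are distinct and firm, and $\tau_{b_i}(u)\le4i\lambda$. If $r>M$, then $b_1,\dots,b_{M+1}$ contradict Lemma 4. Thus $r\le M$ and $\tau_a(u)\le\Lambda$, which is (iii). Property (iv) follows from (iii) and Lemma 4. This completes the proof of Theorem 1. ∎

The Held–Karp program can itself be made $\delta$-valid, so the comparison in Theorem 1 is between procedures held to the same standard. With $\varepsilon$ as in (2), report the optimum only if it is a path that remains optimal after the weights of its own edges are lowered by $3\varepsilon$. On the event used in the proof, the first bound in (1) shows that no path other than $\pi$ passes this test, whatever the sample size. The second bound shows that $\pi$ passes when no link is loose.

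Changing each weight by at most $\varepsilon/4$ changes the left side of (1) by at most $\varepsilon m(x)/2$, which preserves all these conclusions. The weights may therefore be rounded. The same observation covers the BDeu Bayesian score with a fixed equivalent sample size (see Heckerman, Geiger & Chickering, 1995). Its edge weights, divided by $N$, are within $O(\log N/N)$ of $w$ by Stirling's formula, so it suffices to enlarge $\varepsilon$ by a term of that order.

## 4. The Exact Cost of Learning the Order

When cases arrive one at a time, the constant factor can be removed. A *claim* is a statement of the form "$u$ is not between $v$ and $z$". The adjacency of two variables, the relative order of any subset, and the whole path are all conjunctions of claims. A sequential procedure is $\delta$-valid if its probability of ever reporting a false claim is at most $\delta$.

For a claim $F$ true of $\pi$, let

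$$\gamma(F)=\inf\{D(P\|Q): Q\text{ is a chain for a path violating } F\}.$$

If a $\delta$-valid procedure first reports $F$ at time $T$, then

$$\mathbb E\,T\ge\log(1/\delta)/\gamma(F).\tag{12}$$

This is the classical change-of-measure bound (Wald, 1947; Chernoff, 1959). Indeed, if $\mathbb ET$ and $D(P\|Q)$ are finite, Jensen's inequality and Wald's identity give $\delta\ge Q(T<\infty)\ge e^{-\mathbb ET\cdot D(P\|Q)}$.

Up to reflection, a true claim reads "$i$ is not between $j$ and $k$" with $i<j<k$. For $s<t$, put

$$c(s,t)=I(X_{s-1};X_s|X_t)+I(X_t;X_{t+1}|X_s),$$

omitting any term that mentions $X_0$ or $X_{n+1}$.

**Theorem 2** *For every chain and every such claim,*

$$\gamma(F)=\min\{c(s,t): s\le i,\ j\le t<k\}.\tag{13}$$

*There is a $\delta$-valid sequential procedure, taking polynomial time per case, with the following property. Let $0<\beta,\eta<1$ and $\ell=\log(N+q)$. With probability at least $1-\eta$, after $N$ cases it has reported every true claim $F$ for which*

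$$(1-\beta)N\gamma(F)\ \ge\ \log(1/\delta)+C_0\beta^{-1}\ell\,\big(q^2\ell+\log(n/\eta)\big),\tag{14}$$

*where $C_0$ is an absolute constant.*

Take $\eta=N^{-2}$, sum the tail probabilities over $N$, and then let $\beta$ tend to zero. For $\gamma(F)>0$ this gives $\mathbb ET\le(1+o(1))\log(1/\delta)/\gamma(F)$ as $\delta\to0$, matching (12). The same holds for a conjunction, whose $\gamma$ is the least among its claims.

Formula (13) says that the nearest wrong order is always a single reversal. It was suggested by the interval description of information in a Markov chain due to Kawabata & Yeung (1992). The next lemma shows that five variables are enough to witness the full cost of that reversal. For fixed $k$ and $s<t<k$, let $F_{s,t}$ be the claim that $s$ is not between $t$ and $k$.

**Lemma 5** *Let $W=\{s-1,s,t,t+1,k\}\setminus\{0\}$. Suppose that a path $\rho$ on $W$ violates $F_{s,t}$, satisfies $F_{s-1,t}$ if $s>1$, and satisfies $F_{s,t+1}$ if $t+1<k$. Then $D(P_W\|R)\ge c(s,t)$ for every chain $R$ for $\rho$.*

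*Proof.* Orient $\rho$ so that $t,s,k$ occur in this order. Then $t+1$ comes after $s$. Let $A$ and $B$ be the variables before and after $s$. Since $R=R(x_s)R(A|x_s)R(B|x_s)$,

$$D(P_W\|R)=I(A;B|X_s)+D(P_s\|R_s)+D(P_{A|s}\|R_{A|s})+D(P_{B|s}\|R_{B|s}),$$

where the last two terms are averaged over $X_s$ under $P$. The first term is at least $I(X_t;X_{t+1}|X_s)$.

If $s>1$, then $s-1$ comes before $t$ or after $k$. So some $y\in\{t,k\}$ lies between $s-1$ and $s$ in $\rho$. The last three terms sum to at least the relative entropy between the marginals on $\{s-1,y,s\}$. This is at least

$$I(X_{s-1};X_s|X_y)=I(X_{s-1};X_s)-I(X_{s-1};X_y)\ge I(X_{s-1};X_s|X_t),$$

by the data processing inequality. ∎

*Proof of Theorem 2.* Reversing any interval $[s,t]$ allowed in (13) violates $F$. The chain $Q$ built for that reversal in Lemma 3 has $D(P\|Q)=c(s,t)$. Conversely, given a path violating $F=F_{i,j}$, choose a maximal allowed interval $[s,t]$ for which it violates $F_{s,t}$. Its restriction to $W$ meets the conditions of Lemma 5. Marginals of chains are chains, and marginalization does not increase $D$. This proves (13).

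*The procedure.* Consider each set $W$ of three, four or five variables. Let $B_W$ be the marginal likelihood of the data on $W$ under the prior of Cooper & Herskovits (1992), averaged over all orderings of $W$. For one ordering, this likelihood is a product over the rows of the conditional tables. A row with counts $N_1,\dots,N_q$ and total $N'$ contributes

$$(q-1)!\,\prod_b N_b!\,\big/\,(N'+q-1)!.$$

*Reject* a path $\rho$ on $W$ if $B_W$ exceeds $n^5/\delta$ times the maximum likelihood over chains for $\rho$. This is a mixture likelihood ratio test of the kind studied by Wasserman, Ramdas & Balakrishnan (2020). After each case, apply the following rule until nothing changes.

> Report a claim about three members of $W$ if it holds in every unrejected path on $W$ that satisfies the claims already reported about members of $W$.

There are at most $n^5$ sets and $n^3$ claims, so this takes polynomial time.

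*Validity.* Let the data come from a chain $Q$ for $\sigma$. The ratio of $B_W$ to the likelihood of $Q_W$ is a nonnegative supermartingale starting at one. By Ville's maximal inequality, it ever exceeds $n^5/\delta$ with probability at most $\delta/n^5$. So with probability at least $1-\delta$, no restriction of $\sigma$ is ever rejected. By induction, every reported claim is then true of $\sigma$.

*Sample size.* Let $\gamma$ be the value giving equality in (14). Call a path $\rho$ on $W$ *far* if $D(P_W\|R)\ge\gamma$ for all its chains $R$. Suppose that all far paths are rejected after $N$ cases, and that $\gamma(F)\ge\gamma$. By Lemma 5 and downward induction on $t-s$, the rule reports $F_{s,t}$ for every interval allowed in (13). In particular it reports $F$. It remains to show that all far paths are rejected with probability at least $1-\eta$.

A chain on $W$ has at most $5q$ rows. Each row's contribution above is at least $(N+1)^{-q}$ times that row's likelihood under any parameters. Hence

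$$\log B_W\ge\log P_W(\text{data})-5q^2\ell-\log120.\tag{15}$$

Replacing the maximum likelihood entries $N_b/N'$ for $\rho$ by $(N_b+1)/(N'+q)$ lowers the log-likelihood by at most $q$ per row, and so by at most $5q^2$ in all. The resulting chain belongs to a fixed set $\mathcal R_\rho$ of at most $e^{5q^2\ell}$ chains, each of which gives every outcome probability at least $e^{-5\ell}$.

Fix a far $\rho$ and $R\in\mathcal R_\rho$. For one case, let $Y=\log(P_W/R)\le5\ell$. Put $\varphi(y)=e^{-y}-1+y$. Since $\mathbb Ee^{-Y}\le1$, we have $\mathbb E\varphi(Y)\le\mathbb EY$. For $0<\theta\le1$ and $y\le5\ell$,

$$\varphi(\theta y)\le4\ell\theta^2\varphi(y).$$

For $y\le0$ this follows from the power series. For $y\ge0$ it follows from $y^2/(2+y)\le\varphi(y)\le y^2/2$ and $\ell\ge1$. Taking $\theta=\beta/(4\ell)$ gives

$$\mathbb Ee^{-\theta Y}=1-\theta\,\mathbb EY+\mathbb E\varphi(\theta Y)\le e^{-\theta(1-\beta)\gamma}.$$

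Apply Markov's inequality and a union bound over $W$, the at most 60 paths on $W$, and $R$. With probability at least $1-\eta$, for all far $\rho$ and all $R\in\mathcal R_\rho$,

$$\log\frac{P_W(\text{data})}{R(\text{data})}\ge(1-\beta)N\gamma-\frac{4\ell}\beta\Big(5q^2\ell+\log\frac{60n^5}\eta\Big).$$

Combine this with (15) and the replacement cost $5q^2$. For a large enough absolute constant $C_0$, every far path is rejected. ∎

The theorem shows how much the restriction to paths can save. Take four uniform $\pm1$ variables forming a chain with successive correlations $1/2$, $1-2\alpha$ and $\sqrt\alpha$, where $\alpha$ is small. Correlations multiply along the chain, and the mutual information at correlation $r$ has derivative $\operatorname{artanh}r$. It follows that $c(s,t)=\Omega(\alpha)$ for all $(s,t)\ne(1,4)$. As $\delta\to0$, the procedure therefore finds the whole path from $O(\alpha^{-1}\log(1/\delta))$ cases in expectation.

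Attaching $X_4$ to $X_2$ instead gives a tree model at relative entropy $I(X_3;X_4|X_2)=\Theta(\alpha^2)$ from $P$. By the argument for (12), any procedure that is valid for all trees needs $\Omega(\alpha^{-2}\log(1/\delta))$ cases to find the same structure.

## 5. Conclusion

Restricting trees to paths makes optimization NP-hard on arbitrary data. When the restriction is true, it can greatly reduce the data needed, and that saving is available in polynomial time. The Held–Karp program obtains it up to a constant factor while solving the original optimization problem exactly. Tests on five variables at a time obtain it with the best possible leading constant.

The constants in Theorem 1 are large, and I have not tried to optimize their dependence on $q$. That theorem compares procedures at error probabilities of order $1/n$ or less. It does not cover scores that depend on the direction of the path, such as the Cooper–Herskovits score. Theorem 2 is sharp in the coefficient of $\log(1/\delta)$, and I make no such claim for its remaining term.
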